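\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE\bf Robust Tensor Train Recovery without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin and Zhu showed that Gaussian measurements satisfy an $\ell_1/\ell_2$-restricted isometry property (RIP) on tensors of low tensor train (TT) rank, with a sample size nearly linear in the tensor order. They used it to recover such tensors in the presence of outliers. We give a short, self-contained proof of their theorem with explicit constants. It uses a count of monomials, the Cauchy--Schwarz inequality and symmetrization. It needs no net, no canonical form and no concentration theorem, and it also gives sharpness of the $\ell_1$ loss. We then derive their linear convergence theorem for the factorized Riemannian subgradient method (FRSubGM) from one recursion between neighboring factors. This proof uses a weaker RIP and gives a larger basin and a faster rate. Their theorem for the projected subgradient method (PSubGM) is false as stated. We give a counterexample and prove the theorem under the additional bound that its original proof uses.
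\end{abstract}

\section{Introduction}

Robust tensor recovery asks for a tensor $\cX^\star\in\R^{d_1\times\cdots\times d_N}$, $N\ge2$, given the measurements
\[
y=\cA(\cX^\star)+s\in\R^m,\qquad \cA(\cX)=(\ip{\cA_k,\cX})_{k=1}^m .
\]
The outlier vector $s$ takes arbitrary values on a fixed but unknown set $\mathcal S$ of $p_sm$ indices and vanishes elsewhere. To keep $m$ small, one assumes that $\cX^\star$ has a TT decomposition \cite{Os}, that is, a representation
\begin{equation}\label{tt}
\cX(s_1,\dots,s_N)=X_1(s_1)\cdots X_N(s_N),\qquad X_i(s_i)\in\R^{r_{i-1}\times r_i},\quad r_0=r_N=1,
\end{equation}
with small $r_i$. We abbreviate \eqref{tt} to $\cX=[X_1,\dots,X_N]$. Qin and Zhu \cite{QZ} recover $\cX^\star$ by minimizing $f(\cX)=\frac1m\|\cA(\cX)-y\|_1$ over such tensors.

\paragraph{Our goals and main results}
The theory of \cite{QZ} rests on its Theorem 1. It says that on the order of $N\bar d\bar r^2\log N/\delta^2$ Gaussian measurements give the $\ell_1/\ell_2$-RIP with constant $\delta$, where $\bar d=\max d_i$ and $\bar r=\max r_i$. Our main goal is a simpler proof of this theorem. For a Gaussian tensor $\cG$, the random variables $\ip{\cG,\cX}^n$ span a space whose dimension is at most the number of monomials in the factors. If $n$ is about $N\bar d\bar r^2\log N$, this number is at most $16^n$. Cauchy--Schwarz in that space then controls all $\cX$ at once.

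We also reprove the two consequences that give recovery: sharpness \cite[Lemma 1]{QZ} and the convergence of FRSubGM \cite[Theorem 3]{QZ}. All three statements are obtained at full strength; see Table~\ref{tab}. The PSubGM guarantee \cite[Theorem 2]{QZ} needs an additional hypothesis, as Section~\ref{sec:p} shows. We neither use nor reprove the initialization result \cite[Theorem 4]{QZ}. Our theorems are numbered like their counterparts in the October 2024 version of \cite{QZ}, to which all our comments refer.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{Comparison with \cite{QZ}. The last three rows concern FRSubGM. Here $\Gamma=N+1+\sum_{i=2}^{N-1}r_i$; the other constants are defined in Sections~\ref{sec:rip} and~\ref{sec:alg}.}\label{tab}
\begin{tabular}{|c||c|c|}\hline
 & Qin and Zhu & This paper\\\hline\hline
Proof of the RIP & nets of orthogonalized factors & count of monomials\\\hline
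Rank at which the RIP is used & $(N+1)\bar r$ & $2\bar r$\\\hline
Initial error allowed & $\frac{\alpha\bar\sigma}{12\Gamma\sqrt{2N^2-2N+1}\,\beta\kappa^2}$ & $\frac{\alpha\bar\sigma}{4N^2\beta\kappa^2}$\\\hline
Rate $1-q^2$ & $\frac{\alpha^2}{8\Gamma(9N-5)\beta^2\kappa^2}$ & $\frac{\alpha^2}{4N(9N-5)\beta^2\kappa^2}$\\\hline
\end{tabular}
\end{table}

\paragraph{Related works}
Restricted isometries for the TT format are usually proved by covering \cite{RSS,QZ,Sh}. One orthogonalizes the factors, covers each by a net, bounds the accumulated error by telescoping, and extends a union bound from the net to the whole set. The shortest earlier route to Theorem~\ref{rip} that we know inserts this covering estimate into Dudley's integral and applies the $\ell_1$ embedding lemma of Plan and Vershynin \cite[Lemma 2.1]{PV}; see also \cite{Sc}. That lemma rests on symmetrization, the contraction principle and Gaussian concentration \cite{LT}. We keep its symmetrization step and the one-line case of contraction for the absolute value. The dimension count replaces everything else.

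We take from Barvinok \cite{B1,B2} the idea of bounding a supremum by a root of the dimension of a space of powers. Dartois and McKenna \cite{DM} treat rank-one tensors by a related moment method that averages over spheres. Zhang and Kileel \cite{ZK} obtain $\ell_2$ embeddings of polynomial images from the norming sets of \cite{AP}. They use algebraic geometry, and the number of parameters appears inside their logarithm. We apply the classical orthonormal-basis (Christoffel function) estimate in the $L^2$ space of the Gaussian tensor itself, so no measure or geometry on the set of TT tensors is needed.

For the algorithms, the factor distance comes from \cite{QWZ} and the outline through a regularity condition from \cite{QZ}. Geometric step sizes and their analysis are from \cite{Go,DDMP}. Testing a subgradient only against low-rank directions follows \cite{TMC}. What we add is to align the right parts of two TT decompositions, using the inequality behind the Procrustes formula for the Bures distance \cite{BJL}, and to split the linearization error into $N$ terms of rank at most $2\bar r$.

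{\bf Notation}: Calligraphic letters such as $\cX,\cG,\cH$ are tensors, and $[N]=\{1,\dots,N\}$. We write $\ip{\cdot,\cdot}$ for the entrywise inner product, $\|\cdot\|_F$ for its norm and $\|\cdot\|$ for the spectral norm. For a random variable, $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$.

\section{$\ell_1/\ell_2$-Restricted Isometry Property and Sharpness by Counting Monomials}\label{sec:rip}

\subsection{Tensor train decomposition}

Let $\mathbb X_r$ be the set of tensors \eqref{tt} with all $r_i\le r$. By padding the factors with zeros, we may represent all of them with $r_1=\dots=r_{N-1}=r$. This set is closed under scaling, and block diagonal factors show that $\mathbb X_r-\mathbb X_r\subseteq\mathbb X_{2r}$. Put
\[
n_r=N\bar d\,r^2\lceil\log_2N\rceil .
\]
We call $\cA$ Gaussian if all entries of $\cA_1,\dots,\cA_m$ are independent standard normal variables.

\subsection{$\ell_1/\ell_2$-Restricted Isometry Property}

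\begin{theorem}[$\ell_1/\ell_2$-RIP]\label{rip}
Let $\cA$ be Gaussian, $\delta>0$ and $m\ge256\,n_r/\delta^2$. With probability at least $1-2\cdot4^{-n_r}$,
\[
(\sqrt{2/\pi}-\delta)\|\cX\|_F\le\frac1m\|\cA(\cX)\|_1\le(\sqrt{2/\pi}+\delta)\|\cX\|_F
\qquad\text{for all }\cX\in\mathbb X_r .
\]
\end{theorem}

Appendix~\ref{app:rip} contains the whole proof. Taking $r=\bar r$ gives \cite[Theorem 1]{QZ}. Our constant is absolute, whereas the net used there has mesh of order $\delta/N$ and so costs $\log(N/\delta)$ in place of $\log N$.

\subsection{Sharpness}

The same proof allows a sign in front of each measurement. Giving the outliers the opposite sign yields sharpness, as shown in Appendix~\ref{app:sharp}.

\begin{lemma}[Sharpness]\label{sharp}
Let $\cA$ be Gaussian, $\cX^\star\in\mathbb X_r$, $\delta>0$ and $m\ge256\,n_{2r}/\delta^2$. With probability at least $1-4^{-n_{2r}}$,
\[
f(\cX)-f(\cX^\star)\ge\big((1-2p_s)\sqrt{2/\pi}-\delta\big)\|\cX-\cX^\star\|_F
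\qquad\text{for all }\cX\in\mathbb X_r .
\]
\end{lemma}

\section{Linear Convergence of Subgradient Methods for Robust TT Recovery}\label{sec:alg}

The unfolding $\cX^{\ip i}$ is the matrix with rows indexed by $(s_1,\dots,s_i)$ and columns by $(s_{i+1},\dots,s_N)$. From now on $r_i$ is the rank of the $i$-th unfolding of $\cX^\star\ne0$. Let $\bar\sigma$ and $\underline\sigma$ be the largest and the smallest nonzero singular values of these $N-1$ unfoldings, and let $\kappa=\bar\sigma/\underline\sigma$. For $0\le\delta\le(1-2p_s)\sqrt{2/\pi}$ put
\[
\alpha=(1-2p_s)\sqrt{2/\pi}-\delta,\qquad\beta=\sqrt{2/\pi}+\delta,
\]
so that $0\le\alpha\le\beta$. We assume that
\begin{equation}\label{hyp}
\tfrac1m\|\cA(\cH)\|_1\le\beta\|\cH\|_F\quad(\cH\in\mathbb X_{2\bar r}),\qquad
f(\cX)-f(\cX^\star)\ge\alpha\|\cX-\cX^\star\|_F\quad(\cX\in\mathbb X_{\bar r}).
\end{equation}
By Section~\ref{sec:rip}, a Gaussian operator satisfies this with high probability if $m\ge256\,n_{2\bar r}/\delta^2$. Both methods use the subgradient $\partial f(\cX)=\frac1m\sum_k\operatorname{sign}(\ip{\cA_k,\cX}-y_k)\cA_k$. By \eqref{hyp} and the convexity of $f$,
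\begin{equation}\label{sub}
|\ip{\partial f(\cX),\cH}|\le\beta\|\cH\|_F,\qquad
\ip{\partial f(\cX),\cX-\cX^\star}\ge\alpha\|\cX-\cX^\star\|_F
\qquad(\cH\in\mathbb X_{2\bar r},\ \cX\in\mathbb X_{\bar r}).
\end{equation}

\subsection{Projected Subgradient Method}\label{sec:p}

PSubGM is the iteration $\cX^{(t+1)}=\mathrm{SVD}^{tt}(\cX^{(t)}-\mu_t\partial f(\cX^{(t)}))$, started in $\mathbb X_{\bar r}$. The TT-SVD replaces the $i$-th unfolding of the current tensor by its rank-$r_i$ truncated SVD, for $i=1,\dots,N-1$ in turn. Let $e_t=\|\cX^{(t)}-\cX^\star\|_F$. Theorem 2 of \cite{QZ} asserts that $e_t\le q^te_0$ under the rank-$2\bar r$ RIP and sharpness, provided that for some $c>0$
\begin{equation}\label{ppar}
q=\sqrt{(1+c)\Big(1-\frac{3\alpha^2}{4\beta^2}\Big)}<1,\qquad
e_0\le\frac{c\,\underline\sigma}{600N},\qquad
\mu_t=\frac{\alpha e_0}{2\beta^2}\,q^t .
\end{equation}
Its proof uses the bound $\|\partial f(\cX)\|_F\le\beta$, which \cite[Lemma 7]{QZ} derives by applying the RIP to tensors of arbitrary rank. The assertion can fail without this bound.

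\begin{proposition}[Counterexample]\label{counter}
There are Gaussian instances with $m=O(N\log N)$ and $s=0$ such that, with probability tending to one as $N\to\infty$, the rank-$2\bar r$ RIP, sharpness and \eqref{ppar} hold, but $e_1>e_0$.
\end{proposition}

\begin{theorem}[Local linear convergence of PSubGM, amended]\label{psub}
Assume \eqref{hyp} and \eqref{ppar}. If also $\|\partial f(\cX^{(t)})\|_F\le\beta$ for all $t$, then $e_t\le q^te_0$ for all $t$.
\end{theorem}

These are proved in Appendices~\ref{app:counter} and~\ref{app:psub}. Nothing else in the paper depends on them.

\subsection{Factorized Riemannian Subgradient Method}

Let $U_i\in\R^{d_ir_{i-1}\times r_i}$ be the left unfolding of $X_i$, formed by stacking $X_i(1),\dots,X_i(d_i)$. The factors are left-orthogonal if $U_i^\top U_i=I$ for $i<N$. Successive QR decompositions give such factors $X_i^\star$ for $\cX^\star$. A \emph{rotation} replaces each $X_i^\star(s_i)$ by $R_{i-1}^\top X_i^\star(s_i)R_i$, where the $R_i$ are orthogonal and $R_0=R_N=1$. It preserves $\cX^\star$ and left-orthogonality. The distance of \cite{QWZ,QZ} is given by
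\[
\dist^2(\{X_i\},\{X_i^\star\})=\min_{\text{rotations}}\Big(\bar\sigma^2\sum_{i<N}\|U_i-U_i^\star\|_F^2+\|U_N-U_N^\star\|_F^2\Big).
\]
For $i<N$, let $\cP_i(H)=H-\frac12U_i(H^\top U_i+U_i^\top H)$ be the orthogonal projection onto the tangent space of the Stiefel manifold at $U_i$. Let $\cP_N$ be the identity. With $\cG=\partial f([X_1,\dots,X_N])$ held fixed, let $D_i$ be the image under $\cP_i$ of the gradient of $\ip{\cG,[X_1,\dots,X_N]}$ in $U_i$. FRSubGM updates all factors simultaneously:
\[
U_i\leftarrow\operatorname{Retr}\big(U_i-\mu_t\bar\sigma^{-2}D_i\big)\quad(i<N),\qquad
U_N\leftarrow U_N-\mu_tD_N,\qquad\operatorname{Retr}(Y)=Y(Y^\top Y)^{-1/2}.
\]
Dividing $\cX^\star$, $y$, $U_N$ and $\mu_t$ by $\bar\sigma$ preserves \eqref{hyp} and the iteration, and divides the distance by $\bar\sigma$. We may therefore take $\bar\sigma=1$ in the proofs.

\begin{lemma}[Factor distance and tensor distance]\label{distance}
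For left-orthogonal factors $X_i$ of the same sizes as $X_i^\star$, and $\cX=[X_1,\dots,X_N]$,
\[
N^{-1/2}\|\cX-\cX^\star\|_F\le\dist(\{X_i\},\{X_i^\star\})\le2\sqrt N\kappa\,\|\cX-\cX^\star\|_F .
\]
\end{lemma}

The proof is in Appendix~\ref{app:dist}. Unlike \cite[Lemma 1]{QWZ}, the bounds do not involve the ranks and need no assumption on the norm of $\cX$.

\begin{lemma}[Robust regularity condition]\label{reg}
Assume \eqref{hyp} and $\bar\sigma=1$. Let the $X_i$ be left-orthogonal with $\rho=\dist(\{X_i\},\{X_i^\star\})\le\alpha/(2N^{3/2}\beta\kappa)$, and rotate the $X_i^\star$ so that this distance is attained. Then
\[
\sum_{i=1}^N\ip{D_i,U_i-U_i^\star}\ge\frac{\alpha\rho}{4\sqrt N\kappa},\qquad
\sum_{i=1}^N\|D_i\|_F^2\le B^2:=\frac{9N-5}{4}\beta^2 .
\]
\end{lemma}

The proof, in Appendix~\ref{app:reg}, uses only \eqref{sub}. It thus avoids \cite[Lemma 7]{QZ}, which the original analysis of FRSubGM also invokes.

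\begin{theorem}[Local linear convergence of FRSubGM]\label{fr}
Assume \eqref{hyp}. Start FRSubGM from left-orthogonal factors with
\[
\|\cX^{(0)}-\cX^\star\|_F\le\frac{\alpha\bar\sigma}{4N^2\beta\kappa^2},
\]
and write $\rho_t=\dist(\{X_i^{(t)}\},\{X_i^\star\})$. Fix any $0\le\gamma\le\alpha/(4\sqrt N\kappa)$ and use the steps $\mu_t=\lambda q^t$, where $\lambda=\gamma\rho_0/B^2$ and $q=\sqrt{1-\gamma^2/B^2}$. Then $\rho_t\le q^t\rho_0$ for all $t$.
\end{theorem}

The proof is in Appendix~\ref{app:fr}. To obtain \cite[Theorem 3]{QZ}, let $\delta$ be its rank-$(N+1)\bar r$ constant, so that \eqref{hyp} holds. Its initial radius, listed in Table~\ref{tab}, is at most ours because $\Gamma\ge N$ and $2N^2-2N+1\ge N^2$. The admissible choice $\gamma=\alpha/(4\sqrt{2\Gamma}\kappa)$ gives exactly its parameters,
\[
\lambda=\frac{\alpha\rho_0}{\sqrt{2\Gamma}\,(9N-5)\beta^2\kappa},\qquad
q^2=1-\frac{\alpha^2}{8\Gamma(9N-5)\beta^2\kappa^2}.
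\]
The largest admissible $\gamma$ gives the faster rate in the table.

\section{Conclusion}

The $\ell_1/\ell_2$-RIP and sharpness for TT tensors follow from multilinearity alone. The proof therefore applies unchanged to tensor rings, CP decompositions and other tensor networks, with $\bar dr^2$ replaced by the largest number of entries in a factor. Orthogonality of the factors is needed only to analyze the algorithms. For PSubGM, it remains to determine how many Gaussian measurements ensure local convergence.

\appendix

\section{Technical tools for the algorithms}

The first lemma is a matrix counterpart of the TT-SVD perturbation bound of \cite{CLX} and is used only for Theorem~\ref{psub}. The second is from \cite{LCD} and is used only for Theorem~\ref{fr}. We prove both.

\begin{lemma}\label{svd}
Let $M$ have rank $r$ and $\sigma_r(M)\ge\sigma>0$. Let $\hat Y$ be a rank-$r$ truncated SVD of $Y$, and put $\epsilon=\|Y-M\|_F$. Then $\|\hat Y-M\|_F^2\le\epsilon^2(1+16\epsilon^2/\sigma^2)$.
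\end{lemma}

\begin{proof}
Put $K=\hat Y-M$. Optimality of $\hat Y$ gives $\|K\|_F\le2\epsilon$. Let $P,P'$ project onto the orthogonal complements of the column and row spaces of $\hat Y$. The orthogonal projection $H\mapsto PHP'$ fixes $Y-\hat Y$, so $\epsilon^2\ge\|K\|_F^2-\|PKP'\|_F^2$. Finally $PKP'=-PMM^\dagger MP'=-PKM^\dagger KP'$ has Frobenius norm at most $4\epsilon^2/\sigma$.
\end{proof}

\begin{lemma}\label{retr}
Let $U,U^\star$ have orthonormal columns, and let $Y=U+H$ with $U^\top H+H^\top U=0$. Then $\|\operatorname{Retr}(Y)-U^\star\|_F\le\|Y-U^\star\|_F$.
\end{lemma}

\begin{proof}
Write $Y=WP$ with $W=\operatorname{Retr}(Y)$ and $P=(I+H^\top H)^{1/2}\succeq I$. Since $\|W^\top U^\star\|\le1$, we have $\ip{Y-W,W-U^\star}=\ip{P-I,I-W^\top U^\star}\ge0$. Now expand $\|(Y-W)+(W-U^\star)\|_F^2$.
\end{proof}

\section{Proof of Theorem~\ref{rip}}\label{app:rip}

\begin{proof}
Put $\nu=\bar dr^2$, $\ell=\lceil\log_2N\rceil$ and $n=n_r=N\nu\ell$. All suprema run over $\cX\in\mathbb X_r$ with $\|\cX\|_F\le1$. They are nonnegative because $\cX=0$ is allowed.

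\emph{Step 1: counting monomials.} Let $\cG$ be a standard Gaussian tensor. As a polynomial in the entries of the factors, $\ip{\cG,[X_1,\dots,X_N]}^n$ has degree $n$ in each of $N$ groups of at most $\nu$ variables. Its coefficients depend only on $\cG$. Hence the polynomials $\cG\mapsto\ip{\cG,\cX}^n$, $\cX\in\mathbb X_r$, span a space of dimension
\[
D\le\binom{n+\nu}{\nu}^N\le\big(e(1+N\ell)\big)^{N\nu}\le N^{4N\nu}\le16^n,
\]
where we used $1+N\ell\le N^2$ and $e\le N^2$. Take a basis $h_1,\dots,h_D$ of this space that is orthonormal for the Gaussian measure. For $\|\cX\|_F\le1$ we have an identity of polynomials $\ip{\cG,\cX}^n=\sum_jc_j(\cX)h_j(\cG)$, with
\[
\sum_jc_j(\cX)^2=\E\ip{\cG,\cX}^{2n}\le1\cdot3\cdots(2n-1)\le n^n .
\]
By Cauchy--Schwarz,
\begin{equation}\label{width}
\E\sup\ip{\cG,\cX}^{2n}\le n^n\,\E\sum_jh_j(\cG)^2=n^nD\le(16n)^n .
\end{equation}

\emph{Step 2: symmetrization.} For fixed signs $w\in\{\pm1\}^m$, let
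\[
Z_w=\sup\frac1m\sum_kw_k\big(|\ip{\cA_k,\cX}|-\sqrt{2/\pi}\,\|\cX\|_F\big).
\]
Let $\cA'$ be an independent copy of $\cA$, so that $\E|\ip{\cA_k',\cX}|=\sqrt{2/\pi}\|\cX\|_F$. Let $\varepsilon_k$ be independent uniform signs. Then
\[
\|Z_w\|_{L^{2n}}
\le\Big\|\sup\frac1m\sum_kw_k\big(|\ip{\cA_k,\cX}|-|\ip{\cA_k',\cX}|\big)\Big\|_{L^{2n}}
\le2\Big\|\sup\frac1m\sum_k\varepsilon_k|\ip{\cA_k,\cX}|\Big\|_{L^{2n}} .
\]
The first inequality is Jensen's. For the second, exchanging $\cA_k$ with $\cA_k'$ shows that the middle term does not depend on $w$. So we may replace $w$ by $\varepsilon$ and apply the triangle inequality.

For any bounded functions $u,v$,
\[
\sup(u+|v|)=\max_\pm\,\sup(u\pm v),\qquad\sup(u-|v|)\le\min_\pm\,\sup(u\pm v).
\]
Condition on everything except $\varepsilon_k$, and let $u$ be the sum of the other terms. These relations show that deleting the $k$-th absolute value cannot decrease the $2n$-th moment. Delete them one at a time. Since $\frac1m\sum_k\varepsilon_k\cA_k$ has the law of $\cG/\sqrt m$, \eqref{width} gives $\|Z_w\|_{L^{2n}}\le8\sqrt{n/m}\le\delta/2$. By Markov's inequality,
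\begin{equation}\label{tail}
\mathbb P(Z_w>\delta)\le4^{-n}.
\end{equation}
The theorem follows by taking $w=\pm(1,\dots,1)$ and using homogeneity.
\end{proof}

\section{Proof of Lemma~\ref{sharp}}\label{app:sharp}

\begin{proof}
Apply \eqref{tail} at rank $2r$, with $w_k=1$ on $\mathcal S$ and $w_k=-1$ elsewhere. If $Z_w\le\delta$, then for $\cH=\cX-\cX^\star\in\mathbb X_{2r}$ the triangle inequality gives
\[
f(\cX)-f(\cX^\star)\ge-\frac1m\sum_kw_k|\ip{\cA_k,\cH}|\ge\big((1-2p_s)\sqrt{2/\pi}-\delta\big)\|\cH\|_F.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{counter}}\label{app:counter}

\begin{proof}
Take $d_i=2$, $r_i=1$, $p_s=0$, $c=\delta=1/10$ and $m=256\,n_2/\delta^2$. Let $\cX^\star$ have entry $1$ at $(1,\dots,1)$ and zeros elsewhere. Let $\cX^{(0)}=(1+e_0)\cX^\star$ with $e_0=c/(600N)$. Then \eqref{ppar} holds, with $q^2<0.61$. By Section~\ref{sec:rip}, the RIP and sharpness hold with probability tending to one.

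The signs in $\partial f(\cX^{(0)})$ depend only on the entries $\cA_k(1,\dots,1)$. All other entries of this subgradient are therefore independent $\mathcal N(0,1/m)$ variables. So the first unfolding of $\cX^{(0)}-\mu_0\partial f(\cX^{(0)})$ is $Y=[\,v\ \ \tau W\,]$. Here the column $v$ is bounded in probability, $\tau=\mu_0/\sqrt m$, and $W$ is a standard Gaussian $2\times J$ matrix with $J=2^{N-1}-1$. We have
\[
\frac{YY^\top-\tau^2JI}{\tau^2\sqrt J}=\frac{vv^\top}{\tau^2\sqrt J}+\frac{WW^\top-JI}{\sqrt J}.
\]
The first term tends to zero in probability, since $1/\tau$ grows only polynomially in $N$. By the central limit theorem, the second converges in law to an orthogonally invariant Gaussian symmetric matrix, whose eigenvalues are almost surely distinct. Hence the line spanned by the leading left singular vector $u=(u_1,u_2)$ of $Y$ is asymptotically uniform. The TT-SVD takes $u$ as the first factor of $\cX^{(1)}$, so $e_1\ge|u_2|$. Since $e_0\to0$, we get $\mathbb P(e_1>e_0)\to1$.
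\end{proof}

\section{Proof of Theorem~\ref{psub}}\label{app:psub}

\begin{proof}
Put $\theta=\alpha^2/\beta^2\le1$, and note that $q<1$ forces $c<3$. Suppose that $e_t\le z:=q^te_0$. By \eqref{sub} and the additional hypothesis,
\[
\|\cX^{(t)}-\mu_t\partial f(\cX^{(t)})-\cX^\star\|_F^2\le e_t^2-\theta ze_t+\tfrac14\theta z^2\le(1-\tfrac34\theta)z^2 .
\]
The last step holds at $e_t=0$ and $e_t=z$, hence in between by convexity. By Lemma~\ref{svd}, while the error is at most $2e_0$, each truncation in the TT-SVD multiplies its square by at most
\[
1+\frac{16c^2}{(300N)^2}\le1+\frac{c}{4N}\le(1+c)^{1/N},
\]
where we used $\log(1+c)\ge c/4$. Inductively, the error stays at most $\sqrt{1+c}\,e_0\le2e_0$ through all $N-1$ truncations. Thus $e_{t+1}^2\le(1+c)(1-\frac34\theta)z^2=q^2z^2$.
\end{proof}

\section{Proof of Lemma~\ref{distance}}\label{app:dist}

\begin{proof}
Take $\bar\sigma=1$. Write $\cX^{\ip i}=Q_iV_i$, where $Q_i$ has rows $X_1(s_1)\cdots X_i(s_i)$ and $V_i$ has columns $X_{i+1}(s_{i+1})\cdots X_N(s_N)$. Here $Q_0=V_N=1$. Since $Q_i=(I_{d_i}\otimes Q_{i-1})U_i$, the columns of $Q_i$ are orthonormal for $i<N$. The same holds for $\cX^\star$, so all $r_i$ singular values of $V_i^\star$ lie in $[1/\kappa,1]$ for $i\in[N]$. Put
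\[
\Delta_i=U_i-U_i^\star,\qquad a_i=\|\Delta_i\|_F,\qquad\eta_i=\|V_i-V_i^\star\|_F,
\]
so that $\eta_0=\|\cX-\cX^\star\|_F$ and $\eta_N=0$. The matrix $V_{i-1}$ is a reshaping of $U_iV_i$, which gives the recursion
\[
\eta_{i-1}=\|U_i(V_i-V_i^\star)+\Delta_iV_i^\star\|_F .
\]
The first summand has norm $\eta_i$, and the second has norm between $a_i/\kappa$ and $a_i$. Hence, for every rotation,
\begin{equation}\label{rec}
\eta_i\le\sum_{j>i}a_j,\qquad a_i\le\kappa(\eta_{i-1}+\eta_i).
\end{equation}
The first inequality, with $i=0$ and the optimal rotation, proves the lower bound.

A rotation replaces $V_i^\star$ by $R_i^\top V_i^\star$. By the polar decomposition, we can choose it so that $M_i=V_iV_i^{\star\top}$ is symmetric positive semidefinite for every $i\in[N-1]$. Then
\[
\ip{\cX,\cX^\star}=\tr(Q_i^{\star\top}Q_iM_i)\le\tr M_i=\ip{V_i,V_i^\star}.
\]
As $\|V_i\|_F=\|\cX\|_F$ and $\|V_i^\star\|_F=\|\cX^\star\|_F$, this says that $\eta_i\le\eta_0$. Now \eqref{rec} gives $a_i\le2\kappa\eta_0$ for all $i$, which proves the upper bound.
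\end{proof}

\section{Proof of Lemma~\ref{reg}}\label{app:reg}

\begin{proof}
Keep the notation of Appendix~\ref{app:dist}, now with the optimal rotation, so that $\sum_ia_i\le\sqrt N\rho\le\frac12$. Let $T_i(M)$ be the tensor whose $i$-th unfolding is $(I_{d_i}\otimes Q_{i-1})M$. The map $T_i$ is a linear isometry. The tensor $T_i(HV_i)$ is $\cX$ with $U_i$ replaced by $H$. In $T_i(HV_i^\star)$, the later factors are also replaced by those of $\cX^\star$. Both tensors lie in $\mathbb X_{\bar r}$. The definition of $D_i$ and telescoping give, respectively,
\[
\ip{D_i,H}=\ip{\cG,T_i(\cP_i(H)V_i)},\qquad\cX-\cX^\star=\sum_iT_i(\Delta_iV_i^\star).
\]
By \eqref{sub}, $\|D_i\|_F\le\beta\|V_i\|$. Since $\|V_i\|\le1+\eta_i\le\frac32$ by \eqref{rec} and $V_N=1$, we get $\sum_i\|D_i\|_F^2\le B^2$.

For $i<N$, both $U_i$ and $U_i-\Delta_i$ have orthonormal columns, so $\cP_i(\Delta_i)=\Delta_i-\frac12U_i\Delta_i^\top\Delta_i$. Thus, for all $i\in[N]$, the tensor $\cH_i=T_i(\cP_i(\Delta_i)V_i)-T_i(\Delta_iV_i^\star)\in\mathbb X_{2\bar r}$ satisfies
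\[
\|\cH_i\|_F=\|\cP_i(\Delta_i)(V_i-V_i^\star)+(\cP_i(\Delta_i)-\Delta_i)V_i^\star\|_F\le a_i\sum_{j>i}a_j+\tfrac12a_i^2 .
\]
These bounds add up to $\frac12(\sum_ia_i)^2\le\frac12N\rho^2$. By \eqref{sub}, Lemma~\ref{distance} and the assumption on $\rho$,
\[
\sum_i\ip{D_i,\Delta_i}=\ip{\cG,\cX-\cX^\star}+\sum_i\ip{\cG,\cH_i}
\ge\frac{\alpha\rho}{2\sqrt N\kappa}-\frac{\beta N\rho^2}{2}\ge\frac{\alpha\rho}{4\sqrt N\kappa}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{fr}}\label{app:fr}

\begin{proof}
Take $\bar\sigma=1$ and put $\theta=\gamma^2/B^2\le\frac12$. Lemma~\ref{distance} gives $\rho_0\le\alpha/(2N^{3/2}\beta\kappa)$. Suppose that $\rho_t\le z:=q^t\rho_0$. Then Lemma~\ref{reg} applies at step $t$, and $\mu_t=\gamma z/B^2$. Using the rotation that is optimal at step $t$, and Lemma~\ref{retr} for $i<N$, we obtain
\[
\rho_{t+1}^2\le\sum_i\|U_i-\mu_tD_i-U_i^\star\|_F^2
\le\rho_t^2-2\gamma\mu_t\rho_t+B^2\mu_t^2=\rho_t^2-2\theta z\rho_t+\theta z^2 .
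\]
The right side is convex in $\rho_t\in[0,z]$, with endpoint values $\theta z^2$ and $(1-\theta)z^2$. Both are at most $q^2z^2$, so $\rho_{t+1}\le q^{t+1}\rho_0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Os} I. V. Oseledets, ``Tensor-train decomposition,'' \emph{SIAM J. Sci. Comput.}, vol. 33, 2011.
\bibitem{QZ} Z. Qin and Z. Zhu, ``Robust low-rank tensor train recovery,'' arXiv:2410.15224, October 2024.
\bibitem{RSS} H. Rauhut, R. Schneider, and \v Z. Stojanac, ``Low rank tensor recovery via iterative hard thresholding,'' \emph{Linear Algebra Appl.}, vol. 523, 2017.
\bibitem{Sh} J. Shao, ``Compressed sensing with quantized tensor trains (QTTs),'' arXiv:2609.36506, 2026.
\bibitem{PV} Y. Plan and R. Vershynin, ``Dimension reduction by random hyperplane tessellations,'' \emph{Discrete Comput. Geom.}, vol. 51, 2014.
\bibitem{Sc} G. Schechtman, ``Two observations regarding embedding subsets of Euclidean spaces in normed spaces,'' \emph{Adv. Math.}, vol. 200, 2006.
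\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{B1} A. Barvinok, ``Approximating a norm by a polynomial,'' arXiv:math/0105069, 2001.
\bibitem{B2} A. Barvinok, ``Estimating maximum by moments for functions on orbits,'' arXiv:math/0201020, 2002.
\bibitem{DM} S. Dartois and B. McKenna, ``A moment-based approach to the injective norm of random tensors,'' arXiv:2603.01342, 2026.
\bibitem{ZK} Y. Zhang and J. Kileel, ``Norming sets for tensor and polynomial sketching,'' arXiv:2506.05174, 2025.
\bibitem{AP} J. M. Altschuler and P. A. Parrilo, ``Kernel approximation on algebraic varieties,'' arXiv:2106.02755, 2021.
\bibitem{QWZ} Z. Qin, M. B. Wakin, and Z. Zhu, ``Guaranteed nonconvex factorization approach for tensor train recovery,'' \emph{J. Mach. Learn. Res.}, vol. 25, no. 383, 2024.
\bibitem{Go} J.-L. Goffin, ``On convergence rates of subgradient optimization methods,'' \emph{Math. Program.}, vol. 13, 1977.
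\bibitem{DDMP} D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette, ``Subgradient methods for sharp weakly convex functions,'' \emph{J. Optim. Theory Appl.}, vol. 179, 2018.
\bibitem{TMC} T. Tong, C. Ma, and Y. Chi, ``Low-rank matrix recovery with scaled subgradient methods: Fast and robust convergence without the condition number,'' \emph{IEEE Trans. Signal Process.}, vol. 69, 2021.
\bibitem{BJL} R. Bhatia, T. Jain, and Y. Lim, ``On the Bures--Wasserstein distance between positive definite matrices,'' \emph{Expo. Math.}, vol. 37, 2019.
\bibitem{CLX} J.-F. Cai, J. Li, and D. Xia, ``Provable tensor-train format tensor completion by Riemannian optimization,'' \emph{J. Mach. Learn. Res.}, vol. 23, 2022.
\bibitem{LCD} X. Li, S. Chen, Z. Deng, Q. Qu, Z. Zhu, and A. M.-C. So, ``Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods,'' \emph{SIAM J. Optim.}, vol. 31, 2021.
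\end{thebibliography}

\end{document}
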